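# Sharp Lebesgue-type inequalities for the Chebyshev greedy algorithm with respect to Schauder bases in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations the Weak Chebyshev Greedy Algorithm needs to match best $m$-term approximation with respect to a Schauder basis of a subspace of $L_p$. Temlyakov's bound is of order $m^{q'}\ln m$, where $q'=\max(2,p')$. We show that the exponent can be lowered to $\frac{2q'}{\pi}\arctan(h_p\kappa)$. Here $h_p$ is the norm of the Hilbert transform in $L_p$, and $\kappa=\sup_n\|2S_n-I\|$ is a form of the basis constant. For $p\ge2$ the resulting bound is sharp in order for every $\kappa>1$, and for large $\kappa$ it is attained by a basis of $L_p$ itself. For $1<p<2$ the exponent is sharp for large $\kappa$. As a corollary, we answer Temlyakov's question on the best bound valid for all Schauder bases of $L_p$.

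## 1. Introduction

We ask how well a greedy algorithm can perform when all that is known about the dictionary is that it is a Schauder basis.

All spaces are real, $L_p=L_p([0,1])$, $1<p<\infty$, and
$$p'=\frac p{p-1},\qquad q=\min(p,2),\qquad q'=\max(p',2).$$
A *basis* means a normalized Schauder basis $\Psi=\{\psi_k\}$ of a Banach space $X$. Its coefficient functionals are $c_k(\cdot)$ and its partial sum operators are $S_n$, with $S_0=0$. We write $\Sigma_m$ for the set of linear combinations of at most $m$ elements of $\Psi$, and $\sigma_m(f,\Psi)$ for the distance from $f$ to $\Sigma_m$. For $g\neq0$, $F_g$ is the norming functional of $g$.

The following algorithm was introduced in [12].

**Weak Chebyshev Greedy Algorithm (WCGA).** Fix $t\in(0,1]$ and $f_0\in X$. For $n\ge1$:

1. Select $\varphi_n\in\Psi$ with $|F_{f_{n-1}}(\varphi_n)|\ge t\sup_k|F_{f_{n-1}}(\psi_k)|$.
2. Let $G_n$ be the point of $\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$ nearest to $f_0$.
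3. Put $f_n=f_0-G_n$. Once a residual vanishes, all later residuals are zero.

Temlyakov [13, Examples 5 and 5q] proved that every basis of a subspace of $L_p$ satisfies
$$\|f_n\|\le C\sigma_m(f_0,\Psi),\qquad n\ge C(t,p,\Psi)\,m^{q'}\ln(m+1).\tag{1.1}$$
The following question is listed as open in [14, Section 16.3].

**Problem.** What is the best function $\phi$ such that, for every basis of $L_p$, a number of iterations of order $\phi(m)m$ suffices in (1.1)?

We treat a finer question, in which the basis constant is prescribed. Call the operators $2S_n-I$ the *reflections* of $\Psi$, and put
$$\kappa(\Psi):=\sup_{n\ge0}\|2S_n-I\|.$$
If $\beta=\sup_n\|S_n\|$, then $2\beta-1\le\kappa(\Psi)\le2\beta+1$. Define
$$h_p:=\max\Big(\tan\frac\pi{2p},\cot\frac\pi{2p}\Big),\qquad r_p(\kappa):=\frac2\pi\arctan(h_p\kappa).$$
By Pichorides' theorem [10], $h_p$ is the norm of the conjugation operator on $L_p(\mathbb T)$.

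We consider two opposite properties of a basis.

**U($r$).** There is $C$ such that, for all $f_0,m,t$, every realization of the WCGA satisfies
$$\|f_n\|\le2\sigma_m(f_0,\Psi)\quad\text{for}\quad n\ge Ct^{-q'}m^{rq'}.$$

**L($r$).** There is $c>0$ such that, for all $m,t$, one can find $f_0\in\Sigma_m$ with $\|f_0\|=1$ for which every realization of the WCGA satisfies
$$\|f_n\|\ge1/2\quad\text{for}\quad n\le c\,t^{q'}m^{rq'}.$$

Property L($r$) concerns exactly sparse elements and includes the case $t=1$. It therefore bounds from below the number of iterations both for exact recovery and for a Lebesgue-type inequality with any constant.

**Theorem 1.1.** *Let $2\le p<\infty$, $\kappa>1$ and $r=r_p(\kappa)$.*

*(i) Every basis of a subspace of $L_p$ with $\kappa(\Psi)\le\kappa$ has property U($r$), with $C=C(p,\kappa)$.*

*(ii) Some subspace of $L_p$ has a basis with $\kappa(\Psi)\le\kappa$ and property L($r$). If $\kappa\ge\kappa_0(p)$, or if $p=2$, the subspace can be taken to be $L_p$ itself.*

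Thus for $p\ge2$ the worst-case number of iterations has the exact order
$$m^{\frac4\pi\arctan\left(\kappa\cot\frac\pi{2p}\right)}.$$
As $\kappa\to1$ the exponent tends to $2/p'$, which is the exponent obtained for unconditional bases in [13, Examples 3 and 4]. As $\kappa\to\infty$ it tends to the exponent $2$ of (1.1).

**Theorem 1.2.** *Let $1<p<2$ and $\kappa>1$.*

*(i) Every basis of a subspace of $L_p$ with $\kappa(\Psi)\le\kappa$ has property U($r$) for every $r>r_p(\kappa)$, with $C=C(p,\kappa,r)$.*

*(ii) If $\kappa\ge\kappa_0(p)$ and $r<r_p(\kappa)$, some subspace of $L_p$ has a basis with $\kappa(\Psi)\le\kappa$ and property L($r$).*

*(iii) If $\kappa\ge\kappa_0(p)$, then $L_p$ itself has a basis with $\kappa(\Psi)\le\kappa$ and property L($r$) for $r=\frac2\pi\arctan(\kappa/h_p)$.*

These theorems solve the Problem for all $1<p<\infty$; see Corollary 5.1.

The first nontrivial lower bounds for the WCGA were obtained by Dilworth, Garrigós, Hernández, Kutzarova and Temlyakov [2]; see also [3]. They concern particular unconditional bases, such as the canonical basis of a mixed-norm sequence space.

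For general bases, the closest results are the theorems of Gurarii–Gurarii [5] and James [7], preceded in Hilbert space by McCarthy–Schwartz [8]. Combined with [13, Theorem 2.7], they lower the exponent in (1.1) by an amount depending on the basis. Their method is repeated halving and uniform convexity (see [4] for a quantitative version), and it gives a gain of order $\kappa^{-q'}$. The true gain is of order $\kappa^{-1}$, and we obtain it from the Hilbert transform.

Section 2 states general results, including a sharp $L_p$ form of the Gurarii–James lower estimate. They are proved in Section 3. Section 4 contains the examples, and Section 5 discusses the Problem and the remaining cases.

## 2. Lebesgue-type inequalities. General results

We call $x_1,\dots,x_n\in X$ a *$\kappa$-sequence* if, for all real $a_j$ and all $0\le k\le n$,
$$\Big\|\sum_{j\le k}a_jx_j-\sum_{j>k}a_jx_j\Big\|\le\kappa\Big\|\sum_ja_jx_j\Big\|.$$

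**Theorem 2.1.** *Let $\kappa\ge1$. Every $\kappa$-sequence in $X$ satisfies*
$$\Big(\frac1n\sum_{j=1}^n\|x_j\|^p\Big)^{1/p}\le Cn^{r-1}\Big\|\sum_{j=1}^nx_j\Big\|\tag{2.1}$$
*in each of the following cases.*

*(a) $X\subset L_p$, $p\ge2$ and $r=r_p(\kappa)$. Here $C=C(p)\kappa$.*

*(b) The conjugation operator has finite norm $h$ on $L_p(\mathbb T;X)$, and $\frac2\pi\arctan(h\kappa)<r<1$. Here $C=C(h,\kappa,r)$.*

By Fubini's theorem, (b) applies to subspaces of $L_p$ with $h=h_p$.

Given a finite set $A$, cut the expansion of $x$ into $2|A|+1$ consecutive blocks, some possibly zero, so that each term with index in $A$ is a block. These blocks form a $\kappa(\Psi)$-sequence. We obtain condition **A3** of [13].

**Corollary 2.1.** *In either case of Theorem 2.1, a basis of $X$ with $\kappa(\Psi)\le\kappa$ satisfies, with $V=3C$,*
$$\sum_{k\in A}|c_k(x)|\le V|A|^r\|x\|,\qquad x\in X,\quad |A|<\infty.\tag{2.2}$$

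Theorem 2.7 of [13] turns (2.2) into a Lebesgue-type inequality with an additional factor $\ln m$ in the number of iterations. That is enough for all our statements about exponents. To obtain the exact order in Theorem 1.1, we use the following variant, which rests on the same one-step estimate.

**Lemma 2.1.** *Let the modulus of smoothness of $X$ satisfy $\rho(u)\le\gamma u^q$, and let (2.2) hold with $rq'\ge1$. Then*
$$\|f_n\|\le2\sigma_m(f_0,\Psi)\quad\text{for}\quad n\ge C(\gamma,q)(V/t)^{q'}m^{rq'}.$$

Subspaces of $L_p$ satisfy $\rho(u)\le\gamma(p)u^q$, and $r_p(\kappa)q'\ge1$. Hence Corollary 2.1 and Lemma 2.1 give part (i) of Theorems 1.1 and 1.2.

## 3. Proofs

We need a form of Pichorides' inequality that keeps track of the value at the origin. The proof follows his method of sub- and superharmonic functions [10]. The circle carries normalized measure.

**Lemma 3.1.** *Let $p\ge2$, and let $u+iv\in H_p$ satisfy $v(0)=0$. Then*
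$$\int_{\mathbb T}\big(|u|^p-h_p^p|v|^p\big)\le C(p)|u(0)|^p.$$

*Proof.* Put $\theta_0=\pi/(2p)$, $h=\cot\theta_0\ge1$, and
$$g(\theta)=\cos^p\theta-h^p\sin^p\theta,\qquad c=-g'(\theta_0)/p>0.$$
Define
$$U(u,v)=\begin{cases}c\operatorname{Re}(|u|+iv)^p,&h|v|\le|u|,\\ |u|^p-h^p|v|^p,&h|v|>|u|.\end{cases}$$
Since $g(\theta_0)=\cos p\theta_0=0$, the choice of $c$ makes $U$ a $C^1$ function. It is harmonic inside the first region. In the second region,
$$\Delta U=p(p-1)\big(|u|^{p-2}-h^p|v|^{p-2}\big)\le0.$$
Hence $U$ is superharmonic.

The function $W=g'\cos p\theta+pg\sin p\theta$ vanishes at $0$ and $\theta_0$, and
$$W'=p(p-1)\big(\cos^{p-2}\theta-h^p\sin^{p-2}\theta\big)\cos p\theta.$$
On $(0,\theta_0)$ this derivative can change sign only from plus to minus, so $W\ge0$. Therefore $g/\cos p\theta$ is nondecreasing, and its limit at $\theta_0$ is $c$. This proves that $U\ge|u|^p-h^p|v|^p$ everywhere. The mean value inequality for $U(u(z),v(z))$ completes the proof. ∎

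**Proof of Theorem 2.1.** We may assume $n\ge2$. Put $\delta=1-r$ and $x=\sum_j x_j$. In both cases $\delta\le1/p$, because $h\ge h_p$.

Let $\theta_j=\pi j/n$ and $I_k=(\theta_{k-1},\theta_k)$. Using principal branches, define
$$w_j(z)=\Big(\frac{1+ze^{-i\theta_j}}{1-ze^{-i\theta_j}}\Big)^{\delta/2}\quad(0\le j\le n),\qquad \phi_j=w_{j-1}w_j\quad(1\le j\le n).$$
Each $\phi_j$ is unbounded only near two distinct points, where it has singularities of order $\delta/2<1/p$. So $\phi_j\in H_p$, and $\phi_j(0)=1$.

The identity $(1+e^{i\theta})/(1-e^{i\theta})=i\cot(\theta/2)$ shows that on $I_k$
$$\arg\phi_j=\frac{\pi\delta}2\operatorname{sign}(k-j),\qquad \phi_k\ge\Big(\cot\frac\pi{2n}\Big)^\delta\ge\Big(\frac n2\Big)^\delta.\tag{3.1}$$
On $I_k+\pi$ the arguments have the opposite signs.

Write $\sum_j\phi_jx_j=u+iv$ with $X$-valued $u,v$, and set $y=\cot(\pi\delta/2)\,v$. On $I_k\cup(I_k+\pi)$ the function $\phi_k$ is real, and
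$$u=\sum_j(\operatorname{Re}\phi_j)x_j,\qquad y=\pm\sum_j\operatorname{sign}(k-j)(\operatorname{Re}\phi_j)x_j.$$
Apply the definition of a $\kappa$-sequence with the cuts $k-1$ and $k$. It gives
$$\|y+\phi_kx_k\|\le\kappa\|u\|,\qquad\|y-\phi_kx_k\|\le\kappa\|u\|.\tag{3.2}$$

In case (a) we have $y=h_p\kappa v$. Clarkson's inequality and (3.2) yield
$$h_p^p\|v\|^p+\kappa^{-p}|\phi_k|^p\|x_k\|^p\le\|u\|^p.$$
Integrate over the circle and use (3.1). Then apply Lemma 3.1 at almost every point of $[0,1]$, together with Fubini's theorem. We get
$$\frac{(n/2)^{\delta p}}{2n\kappa^p}\sum_k\|x_k\|^p\le\int_{\mathbb T}\big(\|u\|^p-h_p^p\|v\|^p\big)\le C(p)\|x\|^p.$$
This is (2.1).

In case (b), (3.2) gives $\|y\|\le\kappa\|u\|$ and $\|\phi_kx_k\|\le\kappa\|u\|$. We have $u=x-\tilde v$, where $\tilde v$ is the conjugate function, so
$$\|u\|_{L_p(\mathbb T;X)}\le\|x\|+h\kappa\tan(\pi\delta/2)\,\|u\|_{L_p(\mathbb T;X)}.$$
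By assumption $h\kappa\tan(\pi\delta/2)<1$, and hence $\|u\|_{L_p(\mathbb T;X)}\le C\|x\|$. Integrating $\|\phi_kx_k\|^p\le\kappa^p\|u\|^p$ over $I_k$ and summing over $k$ gives (2.1). ∎

**Proof of Lemma 2.1.** We use two standard facts [2, Lemma 2.12 and Proposition 2.6]. The functional $F_{f_k}$ vanishes on $\varphi_1,\dots,\varphi_k$, and
$$\|f_{k+1}\|\le\|f_k\|\big(1-c(\gamma,q)|F_{f_k}(\varphi_{k+1})|^{q'}\big).\tag{3.3}$$

Suppose that $\|f_n\|>2\sigma_m(f_0,\Psi)$. Choose $f\in\Sigma_m$, with support $T$, such that $\|f_0-f\|<\|f_n\|/2$. For $0\le k\le n$, let $T_k\subset T$ consist of the indices not selected in the first $k$ iterations, and put $b_k=\sum_{i\in T_k}|c_i(f)|$. Since $F_{f_k}(f_0)=\|f_k\|$,
$$\|f_k\|/2\le F_{f_k}(f)\le b_k\sup_i|F_{f_k}(\psi_i)|.\tag{3.4}$$

For $j\in\mathbb Z$ let
$$E_j=\{0\le k\le n:2^{-j-1}<\|f_k\|\le2^{-j}\}.$$
Let $D_j$ be the set of $i\in T$ for which the last $k\le n$ with $i\in T_k$ lies in $E_j$. The sets $D_j$ partition $T$.

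If $E_j\ne\emptyset$ and $k=\min E_j$, then $f$ and $f-G_k$ have the same coefficients on $D_j$, and $\|f-G_k\|\le2^{1-j}$. By (2.2),
$$\sum_{i\in D_j}|c_i(f)|\le2^{1-j}V|D_j|^r.$$
For every $k\in E_j$ we have $T_k\subset\bigcup_{l\ge j}D_l$. Consequently
$$b_k\le2^{1-j}Vd_j,\qquad d_j:=\sum_{l\ge j}2^{j-l}|D_l|^r.$$
By (3.4), it follows that $1\ge\sup_i|F_{f_k}(\psi_i)|\ge(8Vd_j)^{-1}$ for $k\in E_j$.

Within $E_j$ the residual decreases by a factor less than $2$. Thus (3.3) gives $|E_j|\le1+C(Vd_j/t)^{q'}$. The term $1$ can be absorbed, since $8Vd_j\ge1$ whenever $E_j\neq\emptyset$. By Young's convolution inequality and $rq'\ge1$,
$$n<\sum_j|E_j|\le C'(V/t)^{q'}\sum_l|D_l|^{rq'}\le C'(V/t)^{q'}m^{rq'}.\qquad∎$$

## 4. Examples

For real $c,y$ put
$$D_c(y)=|c+y|^p-|c|^p-p|c|^{p-1}(\operatorname{sign}c)\,y,\qquad\langle c\rangle=|c|^{p/2}\operatorname{sign}c.$$
The function $D_c$ is convex and $D_c(0)=0$. We use the standard equivalences
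$$D_c(y)\asymp(|c|+|y|)^{p-2}y^2\asymp\big(\langle c+y\rangle-\langle c\rangle\big)^2,\tag{4.1}$$
whose constants depend only on $p$. By homogeneity it suffices to check them for $c=1$. All three expressions are then positive for $y\ne0$, of order $y^2$ near zero, and of order $|y|^p$ at infinity. In particular, for all choices of signs,
$$D_{\pm c}(\pm y_1\pm y_2)\le C(p)\big(D_c(y_1)+D_c(y_2)\big).\tag{4.2}$$

### Example 1. A basis of $\ell_p^m$

Fix $1<p<\infty$ and $\kappa>1$. In Examples 1 and 2 we put
$$r=\frac2\pi\arctan\Big(\kappa\cot\frac\pi{2p}\Big),\quad\delta=1-r\in\Big(0,\frac1p\Big),\quad s=\frac1p-\delta,\quad\tau=\tan\frac{\pi s}2.$$
Unless indicated otherwise, constants depend only on $p$ and $\kappa$.

The basis consists of the columns of a finite section of a fractional difference operator. For $p=2$ it is a relative of the weighted trigonometric bases of Babenko [1] and Helson–Szegő [6]. Boundedness of its reflections is the discrete analogue of the fact that the indicator of a half-line is a multiplier of $H^{s,p}$ for $0<s<1/p$ [11]. Here we need the exact constant, together with room for a perturbation.

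**Lemma 4.1.** *For every $m$ there are a basis $\psi_1,\dots,\psi_m$ of $\ell_p^m$ and a unit vector $f\in\ell_p^m$ with the following properties.*

*(i) $|F_f(\psi_k)|\le Cm^{-r}$ for all $k$.*

*(ii) Each reflection has the form $R=J+E$, where $J$ is diagonal with entries $\pm1$ and, for all $x\in\ell_p^m$ and real $\zeta_1,\zeta_2$,*
$$\|Ex+\zeta_1Rf+\zeta_2f\|^p\le(\kappa-1)^p\|x\|^p+C(|\zeta_1|+|\zeta_2|)^p.$$

*Proof.* **The basis.** For $\nu=\pm s$, the Fourier coefficients of $|2\sin(\theta/2)|^\nu$ are given by the classical formula
$$a_\nu(n)=-\frac{\Gamma(1+\nu)\sin(\pi\nu/2)}\pi\cdot\frac{\Gamma(n-\nu/2)}{\Gamma(n+1+\nu/2)},\qquad n\in\mathbb Z.\tag{4.3}$$
Write $a=a_s$ and $b=a_{-s}$. These are even sequences, inverse to each other under convolution. Moreover,
$$b(n)>0,\qquad\sum_na(n)=0,\qquad0<-a(n)\le C|n|^{-1-s}\quad(n\ne0).$$

Index the coordinates of $\ell_p^m$ by a set $\Lambda$ of $m$ consecutive points of $\mathbb Z'=\mathbb Z+\frac12$. Let
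$$A=(a(k-l))_{k,l\in\Lambda},\qquad B=(b(k-l))_{k,l\in\Lambda}.$$
The matrix $A$ is strictly diagonally dominant, with positive diagonal and negative off-diagonal entries. Hence $A^{-1}\ge0$ entrywise. Also $AB\ge I$ entrywise, since the terms omitted from the full convolution are negative. Therefore
$$0\le A^{-1}\le B.\tag{4.4}$$
The basis consists of the columns of $A$, taken in their natural order and normalized. Before normalization their norms are at least $a(0)$.

**The vector $f$.** Let $v_k=\operatorname{dist}(k,\mathbb Z'\setminus\Lambda)/m$ for $k\in\mathbb Z'$. Then $0\le v_k\le1$ and $\|v\|_{p'}\ge cm^{1/p'}$. For $k\in\Lambda$,
$$|(Av)_k|=\Big|\sum_{l\in\mathbb Z'}a(k-l)(v_l-v_k)\Big|\le C\sum_{n\ge1}n^{-1-s}\min(1,n/m)\le Cm^{-s}.$$
Put $f=(v/\|v\|_{p'})^{p'-1}$ coordinatewise. Then $\|f\|_p=1$, $F_f=v/\|v\|_{p'}$ and $0\le f\le Cm^{-1/p}$. Since $A$ is symmetric and $s+1/p'=r$, we obtain (i).

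**The kernel of a reflection.** Translate $\Lambda$ so that the cut of the reflection is at $0$. Then $\Lambda\subset(-m,m)$ and $R=AJA^{-1}$, where $J=\operatorname{diag}(-\operatorname{sign}k)$.

We have $JAJ=A+2H$, where $H(k,j)=|a(k-j)|$ if $kj<0$ and $H(k,j)=0$ otherwise. Thus $R=J+E$ with $E=2JHA^{-1}$. By (4.4),
$$|E(k,l)|\le K(k,l):=2\sum_{j\in\mathbb Z',\ kj<0}|a(k-j)|\,b(j-l).$$
Note that $K(-k,-l)=K(k,l)$.

Let $\omega(x)=\Gamma(x+\frac{1+s}2)/\Gamma(x+\frac{1-s}2)$. This function is odd on $\mathbb Z'$. The identity $\Gamma(x+1)=x\Gamma(x)$ gives
$$\frac{\omega(n'-\frac12)}{\omega(n-\frac12)}-\frac{\omega(n'+\frac12)}{\omega(n+\frac12)}=s(n'-n)\,\frac{\Gamma(n-\frac s2)\,\Gamma(n'+\frac s2)}{\Gamma(n+1+\frac s2)\,\Gamma(n'+1-\frac s2)}.$$
For $k>0$, take $n=k+y$ and $n'=l+y$, and sum over $y=\frac12,\frac32,\dots$. The left side telescopes. The two constants in (4.3) have product $s\tau/(2\pi)$ in absolute value. Hence
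$$K(k,l)=\frac\tau\pi\cdot\frac{\omega(l)/\omega(k)-1}{l-k},\qquad k>0.$$
The computation is also valid for real $l>0$, so for $l=k$ the formula holds by continuity.

For $x>0$,
$$(\ln\omega)'(x)=\int_0^\infty e^{-xy}\frac{\sinh(sy/2)}{\sinh(y/2)}\,dy\le\frac sx.$$
Thus $\omega(x)x^{-s}$ is nonincreasing. It follows that for $k,l>0$
$$K(k,l)+K(k,-l)=\frac{2\tau}\pi\cdot\frac{l\,\omega(l)/\omega(k)-k}{l^2-k^2}\le L(k,l),\tag{4.5}$$
where
$$L(x,z):=\frac{2\tau}\pi\,x^{-s}z^{s-1}\,\frac{1-(x/z)^{1+s}}{1-(x/z)^2}.\tag{4.6}$$
The last fraction in (4.6) is always at most $1$. It is at least $1/2$ when $z\ge x$.

**The Schur test.** We use the classical integral
$$\int_0^\infty\frac{z^{\alpha-1}-z^{\alpha'-1}}{1-z^2}\,dz=\frac\pi2\Big(\cot\frac{\pi\alpha}2-\cot\frac{\pi\alpha'}2\Big),\qquad0<\alpha,\alpha'<2.$$
With $\alpha=1/p'$ and $\alpha'=2-\delta$ it gives
$$\int_0^\infty L(1,z)z^{-1/p}\,dz=\tau\Big(\tan\frac\pi{2p}+\cot\frac{\pi\delta}2\Big)=\frac{\tan(\pi/(2p))}{\tan(\pi\delta/2)}-1=\kappa-1.$$
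Since $L$ is homogeneous of degree $-1$, also $\int_0^\infty L(x,1)x^{-1/p'}dx=\kappa-1$.

Both integrands are convex. Indeed, they equal $\frac\tau\pi z^{-\delta}g(z)$ and $\frac\tau\pi x^{-1/p'}g(x)$, where
$$g(z)=2\,\frac{z^{-s}-z}{1-z^2}=s\int_0^1(1-y+yz)^{-s-1}dy+\frac{z^{-s}+1}{1+z}.$$
The class of positive decreasing convex functions is closed under sums and products, so it contains both integrands.

The value of a convex function at the midpoint of a unit interval is at most its integral over that interval. Put $y_k=|k|^{-s}m^{-\delta}$ and $c_0=\tau/(\pi\delta)$. Using (4.5), and the lower bound for (4.6) when $z\ge m$, we obtain for $k,l\in\Lambda$
$$\sum_{j\in\Lambda}K(k,j)|j|^{-1/p}\le\int_0^mL(|k|,z)z^{-1/p}dz\le(\kappa-1)|k|^{-1/p}-c_0y_k,\tag{4.7}$$
$$\sum_{j\in\Lambda}K(j,l)|j|^{-1/p'}\le(\kappa-1)|l|^{-1/p'}.\tag{4.8}$$

For $\zeta\ge0$, Hölder's inequality and (4.7) give
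$$\Big(\sum_lK(k,l)|x_l|+\zeta y_k\Big)^p\le(\kappa-1)^{p-1}|k|^{-1/p'}\Big(\sum_lK(k,l)|l|^{1/p'}|x_l|^p+c_0^{1-p}y_k\zeta^p\Big).$$
Sum over $k\in\Lambda$. By (4.8) and the bound $\sum_k|k|^{-1/p'}y_k=m^{-\delta}\sum_k|k|^{\delta-1}\le C$,
$$\big\|K|x|+\zeta y\big\|_{\ell_p(\Lambda)}^p\le(\kappa-1)^p\|x\|^p+C\zeta^p.\tag{4.9}$$

Finally, $f\le Cm^{-1/p}\le Cy$. By (4.5) and (4.6),
$$(Kf)_k\le Cm^{-1/p}|k|^{-s}\sum_{l\in\mathbb Z',\,0<l<m}l^{s-1}\le Cy_k.$$
So $|Rf|\le Cy$, and (ii) follows from (4.9). ∎

### Example 2. Bases with property L($r$)

We add basis elements that are slightly better correlated with $f$ than the $\psi_k$ are. Playing two parts of a direct sum against each other is an idea used in [2, Section 4.4]. Here one part is also tilted towards $f$, so that the target can be exactly sparse.

We treat two cases together.

* **Case A.** $Y=\ell_p^m$ and $Z=\ell_q$.
* **Case B.** $Y=L_p([0,m])$ and $Z=L_p$. We identify $\ell_p^m$ with the functions in $Y$ that are constant on each of the $m$ unit intervals.

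In both cases $Z$ has a basis $\{z_j\}$, with coefficient functionals $z_j^*$, such that for all finite sets $\Omega$
$$\Big\|\sum_{j\in\Omega}z_{2j}\Big\|\le C_0|\Omega|^{1/q},\qquad\Big\|\sum_{j\in\Omega}z_{2j}^*\Big\|\le C_0|\Omega|^{1/q'}.\tag{4.10}$$
Here $C_0\ge1$ and $\kappa_Z:=\kappa(\{z_j\})$ depend only on $p$. In Case A we take the unit vectors, so $C_0=\kappa_Z=1$. In Case B we use the classical isomorphism $L_p\simeq L_p\oplus\ell_q$, alternate the Haar system with the unit vectors, and normalize.

Let $0<\eta\le1/C_0$ be small. For $N\ge1$, define in $W_{m,N}:=Y\oplus_pZ$
$$\lambda=\eta N^{-1/q'},\qquad z^*=\lambda\sum_{j=1}^Nz_{2j}^*,\qquad\tilde z_j=z_j+z^*(z_j)f.$$
Then $\|z^*\|\le C_0\eta$.

Take the vectors $\psi_k$ of Lemma 4.1 and the normalized vectors $\tilde z_j$. In Case B add the normalized mean-zero Haar system of each unit interval. Merge these families, preserving the order within each. The resulting system is linearly independent and complete in $W_{m,N}$.

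**The reflections.** Let $(g,z)\in W_{m,N}$, and let $x\in\ell_p^m$ be the vector of means of $g$. In Case A, $x=g$. A reflection of the merged system sends $(g,z)$ to
$$\big(Jx+R'(g-x)+w,\ R''z\big),\qquad w=Ex-z^*(z)Rf+z^*(R''z)f.\tag{4.11}$$
Here $R=J+E$ is a reflection of $\{\psi_k\}$ and $R''$ is a reflection of $\{z_j\}$. On each unit interval, $R'=2\mathbb E-I$ for some conditional expectation $\mathbb E$. By Lemma 4.1,
$$\|w\|^p\le(\kappa-1)^p\|x\|^p+C\eta^p\|z\|^p.$$

If $u$ has mean zero on a unit interval, then $\int|c+u|^p=|c|^p+\int D_c(u)$. Jensen's inequality gives $\int D_c(\mathbb Eu)\le\int D_c(u)$. Together with (4.2), this shows that
$$\|Jx+R'(g-x)\|^p\le\|x\|^p+C_1(p)\big(\|g\|^p-\|x\|^p\big).$$

Now apply the convexity inequality
$$\|u+w\|^p\le\kappa^{p-1}\big(\|u\|^p+(\kappa-1)^{1-p}\|w\|^p\big).$$
The $p$-th power of the norm of (4.11) is at most
$$\kappa^p\|x\|^p+\kappa^{p-1}C_1(p)\big(\|g\|^p-\|x\|^p\big)+(\kappa_Z^p+C\eta^p)\|z\|^p.$$
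In Case A the middle term vanishes and $\kappa>\kappa_Z$. In Case B assume that $\kappa>\max(C_1(p),\kappa_Z)$. In either case we can fix $\eta=\eta(p,\kappa)$ so that this expression is at most $\kappa^p(\|g\|^p+\|z\|^p)$.

Let $X$ be the $\ell_p$-sum of all the spaces $W_{m,N}$. Merge their systems into one sequence $\Psi$, again preserving order. Each reflection of $\Psi$ is a direct sum of the reflections just estimated. Hence $\Psi$ is a basis with $\kappa(\Psi)\le\kappa$.

In Case A the space $X$ embeds isometrically in $L_p$, since $\ell_p$ and $\ell_2$ do. It is a Hilbert space if $p=2$. In Case B it is isometric to $L_p$.

**The algorithm.** Apply the WCGA to $f_0=f\in W_{m,N}$, which lies in $\Sigma_m$. Let $\mu=Cm^{-r}$ be the bound in Lemma 4.1(i), and put $c_1=(2C_0^2)^{-q'}$.

Suppose that $n\le c_1N$ and that the first $n$ selected elements are normalized vectors $\tilde z_j$ of this summand. Let $\Omega$ be the set of $j\le N$ for which $\tilde z_{2j}$ has been selected. The functional
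$$\Big(F_f,\,-\lambda\sum_{j\in\Omega}z_{2j}^*\Big)$$
equals $1$ at $f$ and vanishes on all selected elements. Put $\varepsilon=C_0\lambda n^{1/q'}\le1$. By (4.10),
$$\|f_n\|\ge(1+\varepsilon^{p'})^{-1/p'}\ge1/2.\tag{4.12}$$

The $Y$-component of $f_n$ is a multiple of $f$, and $F_{f_n}(f)=\|f_n\|$. Hence
$$F_{f_n}=\|f_n\|\,(F_f,w^*)$$
for some $w^*\in Z^*$. This functional vanishes on the other summands, and on the Haar functions in $Y$ because $F_f$ is a step function. Since it has norm one, (4.12) gives $\|w^*\|\le\varepsilon$. By (4.10),
$$\frac1N\sum_{j=1}^NF_{f_n}(\tilde z_{2j})\ge\lambda\|f_n\|\Big(1-C_0^2(n/N)^{1/q'}\Big)\ge\frac\lambda2\|f_n\|.$$
As $\|\tilde z_j\|\le2$, we conclude that
$$\sup_j\frac{|F_{f_n}(\tilde z_j)|}{\|\tilde z_j\|}\ge\frac\lambda4\|f_n\|,\qquad\max_{k\le m}|F_{f_n}(\psi_k)|\le\mu\|f_n\|.\tag{4.13}$$

If $t\lambda>4\mu$, the next selected element must again be a normalized $\tilde z_j$ of this summand. By induction, (4.12) holds for all $n\le c_1N$.

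The condition $t\lambda>4\mu$ means that $N<N_*:=(t\eta/(4\mu))^{q'}$. If $N_*>1$, choose an integer $N\in[N_*/2,N_*)$. Then $\|f_n\|\ge1/2$ for $n\le c_1N_*/2$. If $N_*\le1$, this range contains only $n=0$, and the assertion is trivial. Since $N_*$ is a constant multiple of $t^{q'}m^{rq'}$, the basis has property L($r$).

This proves Theorem 1.1(ii) and Theorem 1.2(iii).

### Example 2q. The sharp exponent for $1<p<2$

For $p<2$ the preceding construction does not reach $r_p(\kappa)$, and we use a kernel of the opposite parity. Put
$$\delta=1-r_p(\kappa),\qquad s=\frac1p-\delta,\qquad\text{so that}\quad\kappa=\cot\frac\pi{2p}\cot\frac{\pi\delta}2.$$
Note that $0<\delta<1/p'<1/2$. In $L_p(\mathbb R)$, which is isometric to $L_p$, consider
$$g_c(x)=|x-c|^{-s}-|x|^{-s},\qquad\psi_k=\frac{g_k-g_{k-1}}{\|g_1\|}.$$
The $\psi_k$ are normalized translates of one function. By scaling,
$$\|\psi_1+\dots+\psi_m\|=m^\delta.\tag{4.14}$$

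**Lemma 4.2.** *If $\kappa$ is sufficiently large in terms of $p$, there is an operator $R$ on $L_p(\mathbb R)$ such that $\|R\|\le\kappa$ and $Rg_c=-(\operatorname{sign}c)\,g_c$ for all real $c$.*

*Proof.* In this proof constants depend only on $p$.

**Definition of $R$.** For $g\in L_p(\mathbb R)$ put
$$g^\pm(y)=\tfrac12e^{y/p}\big(g(e^y)\pm g(-e^y)\big).$$
Then $\|g\|^p=\|g^++g^-\|^p+\|g^+-g^-\|^p$. We use the Fourier transform with kernel $e^{i\xi y}$.

For $s<\operatorname{Re}w<1+s$, analytic continuation of Euler's beta integrals gives
$$\int_0^\infty x^{w-1}g_1(-x)\,dx=B(w,s-w),$$
$$\int_0^\infty x^{w-1}g_1(x)\,dx=B(w,1-s)+B(s-w,1-s)=B(w,s-w)\frac{\cos\pi(w-s/2)}{\cos(\pi s/2)}.$$
Take $w=1/p+i\xi$, and then use dilations and the change of variable $x\mapsto-x$. We find
$$\widehat{g_c^+}=-(\operatorname{sign}c)\,M\,\widehat{g_c^-},\qquad M(\xi):=\cot\frac{\pi(1/p+i\xi)}2\,\cot\frac{\pi(\delta+i\xi)}2.$$
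Define $R$ by
$$\widehat{(Rg)^+}=M\,\widehat{g^-},\qquad\widehat{(Rg)^-}=M^{-1}\widehat{g^+}.$$
It acts on $g_c$ as required. It remains to estimate its norm.

**Reduction to a convolution.** For $0<b<2$, let $P_b$ be the probability measure on $\mathbb R$ with density proportional to $e^{by}/(1+e^{2y})$. Then
$$\widehat P_b(\xi)=\frac{\sin(\pi b/2)}{\sin(\pi(b+i\xi)/2)}=\Big(\cosh\frac{\pi\xi}2+i\cot\frac{\pi b}2\sinh\frac{\pi\xi}2\Big)^{-1}.\tag{4.15}$$
Let $Q_1=P_\delta*P_{1/p}$ and $Q_2=P_{1+\delta}*P_{1+1/p}$, and let $Q_0$ be the unit mass at zero. The formula for the cosine of a difference, together with $M(0)=\kappa$, gives
$$M=(\kappa+1)\widehat Q_1-1,\qquad M^{-1}=(1+\kappa^{-1})\widehat Q_2-1.$$

Consider the group $\mathbb G=\{\pm1\}\times\mathbb R$ with the product of counting and Lebesgue measure. Let $\pi_\pm$ be the measure on $\{\pm1\}$ with mass $\frac12$ at $1$ and mass $\pm\frac12$ at $-1$. Put $\nu_j=\pi_+\otimes Q_j$ for $j=0,1,2$, and
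$$\sigma=\kappa^{-1}\Big(\nu_1-\nu_0+\pi_-\otimes\big((1+\kappa^{-1})Q_2-Q_0\big)\Big).$$
Then
$$\sigma(\mathbb G)=0,\qquad|\sigma|\le\frac2\kappa(\nu_0+\nu_1+\nu_2).\tag{4.16}$$
The function $\Phi(\epsilon,y)=g^-(y)+\epsilon g^+(y)$ satisfies
$$\|\Phi\|_p=\|g\|,\qquad\|Rg\|=\kappa\|(\nu_1+\sigma)*\Phi\|_p.$$
We must therefore show that convolution with the signed measure $\nu_1+\sigma$ is a contraction. The gain in Jensen's inequality for $\nu_1$ will absorb the effect of $\sigma$.

**The contraction estimate.** Let $u=\nu_1*\Phi$, and let $\Phi_\theta$ denote the translate of $\Phi$ by $\theta\in\mathbb G$. Put
$$\Delta(\theta)=\int_{\mathbb G}D_u(\Phi_\theta-u),\qquad S=\int\Delta\,d\nu_1=\|\Phi\|_p^p-\|u\|_p^p.$$
Since $\sigma(\mathbb G)=0$, we have $v:=\sigma*\Phi=\int(\Phi_\theta-u)\,d\sigma(\theta)$. The definition of $D_u$ then gives
$$\|u+v\|_p^p=\|u\|_p^p-\int\Delta\,d\sigma+\int_{\mathbb G}D_u(v).$$
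For $\kappa\ge6$ the mass of $|\sigma|$ is at most one. By convexity of $D_u$ and (4.2),
$$\|u+v\|_p^p\le\|\Phi\|_p^p-S+C\int\Delta\,d|\sigma|.\tag{4.17}$$

We claim that $\int\Delta\,d\nu_j\le CS$ for $j=0,1,2$. For $\delta\le b\le2-\delta$, formula (4.15) shows that
$$\operatorname{Re}\widehat P_b\ge|\widehat P_b|^2\ge|\widehat P_\delta|^2\ge|\widehat Q_1|^2.$$
All four indices occurring in $Q_1$ and $Q_2$ lie in this range. Also
$$1-\operatorname{Re}(w_1w_2)\le2(1-\operatorname{Re}w_1)+2(1-\operatorname{Re}w_2),\qquad|w_1|,|w_2|\le1.$$
Therefore
$$1-\operatorname{Re}\widehat\nu_j\le4\big(1-|\widehat\nu_1|^2\big).\tag{4.18}$$
This holds also at characters that are nontrivial on $\{\pm1\}$, since all $\widehat\nu_j$ vanish there.

Let $W=\langle\Phi\rangle\in L_2(\mathbb G)$. By (4.1), $\Delta(\theta)\asymp\|W_\theta-\langle u\rangle\|_2^2$. The mean minimizes the mean square deviation, so
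$$\|W\|_2^2-\|\nu_1*W\|_2^2\le\int\|W_\theta-\langle u\rangle\|_2^2\,d\nu_1\le CS.$$
Plancherel's theorem and (4.18) now give
$$\int\|W_\theta-W\|_2^2\,d\nu_j\le CS,\qquad j=0,1,2.$$
The case $j=1$ and the triangle inequality imply $\|W-\langle u\rangle\|_2^2\le CS$. A second use of the triangle inequality proves the claim.

By (4.16) and (4.17), $\|u+v\|_p^p\le\|\Phi\|_p^p-(1-C/\kappa)S$. For large $\kappa$ this is at most $\|\Phi\|_p^p$. ∎

The operator $R$ fixes $\psi_k$ for $k\le0$ and changes its sign for $k\ge1$. By translation, $\psi_1,\dots,\psi_m$ is a basis of its span $Y$, and all its reflections have norm at most $\kappa$.

By (4.14), the functional on $Y$ that equals $1$ at every $\psi_k$ has norm at least $m^{1-\delta}$. Let $f\in Y$ be a unit vector at which it attains its norm. Since $Y$ is smooth,
$$|F_f(\psi_k)|\le m^{-r_p(\kappa)},\qquad1\le k\le m.$$

Repeat Case A of Example 2 with this $Y$ and this $f$. The reflections of $W_{m,N}$ have the form
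$$(x,z)\mapsto\big(Rx-z^*(z)Rf+z^*(R''z)f,\ R''z\big),$$
so their norms are at most $\kappa+(\kappa+1)\eta$. The analysis of the algorithm is unchanged. We obtain a basis of a subspace of $L_p$ with property L($r_p(\kappa)$).

The number $\eta$ can be arbitrarily small, and $r_p$ is continuous. Starting from a slightly smaller value of $\kappa$, we obtain Theorem 1.2(ii).

## 5. Discussion

In the terminology of [13, Definition 5.3], a basis is *$\phi$-greedy* with respect to the WCGA if $\|f_n\|\le C\sigma_m(f_0,\Psi)$ for all $f_0$, all $m$ and all $n\ge\phi(m)m$. As in (1.1), we allow a constant factor in $\phi$ that depends on the basis. The Problem then has the following answer.

**Corollary 5.1.** *Let $1<p<\infty$, $t\in(0,1]$ and $\phi\ge1$. The following are equivalent.*

*(a) Every basis $\Psi$ of $L_p$ is $C(\Psi)\phi$-greedy with respect to the WCGA, for some constant $C(\Psi)$.*

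*(b) $\displaystyle\liminf_{m\to\infty}\frac{\ln\phi(m)}{\ln m}\ge q'-1$.*

*Proof.* Assume (b). Then $m^{rq'}\le C(r)\phi(m)m$ for every $r<1$. Every basis has property U($r$) with some $r<1$, so (a) holds.

Conversely, Theorems 1.1(ii) and 1.2(iii) provide bases of $L_p$ with property L($r$) for $r$ arbitrarily close to $1$. For such a basis, (a) forces $\phi(m)m\ge cm^{rq'}$ for all $m$. This gives (b). ∎

Thus $q'$ is the least exponent valid for all bases of $L_p$, although no single basis requires it.

For $p\ge2$, the factor $t^{-2}$ in Theorem 1.1(i) is also sharp. If $\lambda\ge4t\mu$, then (4.13) shows that the best of the normalized $\tilde z_j$ is an admissible choice at each step. A best one exists because a basis of a reflexive space is weakly null. Taking the largest such $N$, we get a realization with $\|f_n\|\ge1/2$ for $n\le ct^{-2}m^{2r}$.

By Lemma 2.1, the examples also show that the exponent $r_p(\kappa)$ in Theorem 2.1 cannot be lowered in $L_p$. This holds for all $\kappa>1$ when $p\ge2$, and for large $\kappa$ when $p<2$.

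In Hilbert space $\kappa=\beta+\sqrt{\beta^2-1}$. The worst-case number of iterations of the Orthogonal Matching Pursuit for bases with basis constant at most $\beta$ is therefore of order
$$m^{\,2-\frac2\pi\arcsin(1/\beta)}.$$
For earlier work on the sharpness of the McCarthy–Schwartz estimate by means of weighted trigonometric bases, see [9].

Some cases remain undecided. For $p\neq2$ we have not found the worst exponent for bases of the whole of $L_p$ when $\kappa$ is small. For $1<p<2$ we do not know whether U($r$) holds at $r=r_p(\kappa)$, or whether Example 2q can be realized in the whole of $L_p$. For bases of the whole space, Theorem 1.2 determines the gain over $q'$ only up to a factor that tends to $h_p^2$ as $\kappa\to\infty$.

Finally, for $p<2$ the formula cannot remain sharp down to $\kappa=1$. A basis with $\kappa(\Psi)=1$ is unconditional, and [13, Example 3] then gives the exponent $p'/2$, which is less than $p'r_p(1)=p'-1$.

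## References

[1] K. I. Babenko, On conjugate functions, *Dokl. Akad. Nauk SSSR* 62 (1948), 157–160.

[2] S. Dilworth, G. Garrigós, E. Hernández, D. Kutzarova and V. Temlyakov, Lebesgue-type inequalities in greedy approximation, *J. Funct. Anal.* 280 (2021); arXiv:1909.13536.

[3] G. Garrigós, The Weak Chebyshev Greedy Algorithm (WCGA) in $L^p(\log L)^\alpha$ spaces, arXiv:2209.05404.

[4] G. Garrigós and P. Wojtaszczyk, Conditional quasi-greedy bases in Hilbert and Banach spaces, *Indiana Univ. Math. J.* 63 (2014); arXiv:1301.4844.

[5] V. I. Gurarii and N. I. Gurarii, Bases in uniformly convex and uniformly smooth Banach spaces, *Izv. Akad. Nauk SSSR Ser. Mat.* 35 (1971), 210–215.

[6] H. Helson and G. Szegő, A problem in prediction theory, *Ann. Mat. Pura Appl.* 51 (1960), 107–138.

[7] R. C. James, Super-reflexive spaces with bases, *Pacific J. Math.* 41 (1972), 409–419.

[8] C. A. McCarthy and J. Schwartz, On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton, *Comm. Pure Appl. Math.* 18 (1965), 191–201.

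[9] N. Nikolski, Sublinear dimension growth in the Kreiss Matrix Theorem, *Algebra i Analiz* 25 (2013), no. 3.

[10] S. K. Pichorides, On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov, *Studia Math.* 44 (1972), 165–179.

[11] R. S. Strichartz, Multipliers on fractional Sobolev spaces, *J. Math. Mech.* 16 (1967), 1031–1060.

[12] V. N. Temlyakov, Greedy algorithms in Banach spaces, *Adv. Comput. Math.* 14 (2001), 277–292.

[13] V. N. Temlyakov, Sparse approximation and recovery by greedy algorithms in Banach spaces, arXiv:1303.6811.

[14] V. N. Temlyakov, Brief introduction in greedy approximation, arXiv:2502.13432.
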